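# Exact Resilience of Pricing and Replenishment: Polynomial Time under One-Sided Shocks, Undecidable under Joint Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms meet demand and supply shocks with two decisions, replenishment and pricing. Simulation evidence suggests that adapting both matters most when the two kinds of shock occur together. We show that this is also where resilience stops being decidable. We study one divisible product with a constant lead time. A known finite Markov chain sets the sales attainable through pricing and the fraction of each order that is fulfilled. A state is resilient if some policy avoids stockouts and storage overflows forever. A linear program of polynomial size decides resilience if either decision is prescribed, or if either kind of shock is absent or announced (supply before ordering, demand one lead time ahead). When both decisions adapt and both shocks are unannounced, resilience is undecidable, even for one fixed system with lead time six. A second such system has a resilient policy but no computable one. These two results concern exact guarantees. With a positive tolerance, the problem is solvable in pseudo-polynomial time for each fixed lead time, and it is coNP-hard when the lead time is part of the input.

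## 1. Introduction

A disruption can change both what customers want and what suppliers deliver. A firm has a slow response and a fast one. It can change its orders, which take effect after a lead time, and it can change its prices, which take effect at once. Neither response can be planned alone, because prices ration the stock that earlier orders provide.

Cho et al. (2026) propose learning the two responses together by hierarchical reinforcement learning (HRL). In their used-car study, adaptive pricing captures most of the gain under one-sided shocks, while joint adaptation becomes important under joint demand–supply shocks. Their convergence theory does not distinguish these cases, since shocks enter it only through constants.

Two questions remain. Is joint adaptation under joint shocks a different kind of problem? And can a firm determine whether any policy will carry it through every shock that it considers possible?

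We answer both in a single-product model with divisible quantities, proportional order fulfillment, and a known finite Markov chain of operating conditions. We call a policy resilient if it keeps inventory between zero and the storage capacity forever. The model has four features: adaptive replenishment, adaptive pricing, unannounced supply shocks, and unannounced demand shocks.

If any one feature is removed, a linear program decides resilience, and its size is polynomial even in the lead time. If all four are present, no algorithm decides it, although the dynamics are linear, the constraints are convex, and the state is fully observed. Table 1 summarizes the classification.

**Table 1.** Complexity of deciding exact resilience over an infinite horizon.

| Adaptive decisions | Demand shocks only | Supply shocks only | Joint shocks |
|---|---|---|---|
| Replenishment only | Polynomial | Polynomial | Polynomial |
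| Pricing only | Polynomial | Polynomial | Polynomial |
| Both | Polynomial | Polynomial | **Undecidable at lead time six** |

The classification has consequences for learning. In the polynomial cases, a filter makes any learning rule resilient, provided that the initial state allows it. In the remaining case, there is a system that can be operated forever without a violation, but in which every computable policy has a violation with positive probability.

## 2. Related Literature and Contributions

Three lines of work are closest to ours.

**Joint pricing and replenishment.** Federgruen and Heching (1999) characterize optimal joint policies without lead times, and Li and Zheng (2006) add random yield. With fixed prices and backlogging, the inventory position summarizes the pipeline (Karlin and Scarf, 1958; Song and Zipkin, 1993). Adaptive pricing removes this reduction. Pang et al. (2012) obtain structural properties using partial sums of the pipeline, as Zipkin (2008) does for lost sales, and Bernstein et al. (2016) develop a heuristic. We use the same kind of partial sums.

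**Guaranteed operation under uncertainty.** Our criterion is the infinite-time reachability of Bertsekas (1972). Blanchini et al. (1997, 2000) apply it to inventory networks with bounded additive demand. Bertsimas and Thiele (2006) and Sun and Van Mieghem (2019) study related robust cost criteria. Part of our positive result combines difference constraints (Dechter et al., 1991) with linear programs for fixed-shape invariant sets, an idea from program analysis (Gawlitza and Seidl, 2007). These tools do not cover unannounced supply shocks with two adaptive decisions, for which we give a separate argument. Our filter is a shield in the sense of Alshiekh et al. (2018).

**Limits of computation in control.** Single-item stochastic inventory control is #P-hard but admits an approximation scheme (Halman et al., 2009). Undecidability is known for partially observed control (Madani et al., 2003), queueing networks under specified priority rules (Gamarnik and Katz, 2009), and matrix products (Blondel and Tsitsiklis, 2000). It also holds for probabilistic automata of fixed dimension (Blondel and Canterini, 2003; Rote, 2024). From those proofs we borrow the idea of testing equality by tracking a square with linear updates. Games without computable winning strategies go back to Rabin (1957).

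To our knowledge, no earlier undecidability result covers a fully observed, convex, single-product inventory model. Our contributions are as follows.

- **Polynomial-time resilience.** When any one of the four features is absent, we compute the resilient states, the smallest sufficient capacity, and all safe decisions exactly (Theorem 1).
- **Impossibility under joint shocks.** With all four features and lead time six, exact resilience is undecidable (Theorem 2), and every resilient policy can be noncomputable (Theorem 3).
- **The effect of tolerance.** A positive tolerance restores solvability. For long lead times, a separation from the polynomial cases remains unless P = NP (Theorem 4).

Section 3 gives the model and Section 4 the filter. Section 5 states the results, Section 6 illustrates the mechanism, and Section 7 concludes. The Supplementary Material contains the proofs.

## 3. Problem Setup

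### 3.1 Two-timescale Decision Process

Short-term interactions are indexed by $n\ge1$. Operating conditions follow a Markov chain $Z_n$ on a finite set of *regimes*. Let $\mathcal N(z)$ be the regimes that follow $z$ with positive probability.

Each regime specifies an order range $Q(z)$, a fulfillment fraction $f(z)\in[0,1]$, and a sales range $D(z)$. The ranges are nonempty compact intervals in $[0,\infty)$, and all data are rational.

The sales range is the image of the admissible prices under the current demand curve. Choosing a price is therefore equivalent to choosing sales in $D(z)$. The regime can also record the position within an operating period. Setting $Q(z)=\{0\}$ inside periods makes replenishment the long-term decision.

An interaction that starts in regime $z$ proceeds as follows.

1. The firm orders $q\in Q(z)$.
2. The next regime $z'\in\mathcal N(z)$ is observed. The shipment $f(z')q$ enters the pipeline and arrives $\ell\ge1$ interactions later.
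3. The shipment now due arrives, and the firm chooses sales $d\in D(z')$.

Before the interaction, let $w_i$ be on-hand inventory plus the next $i$ outstanding shipments. The physical state is $w=(w_1,\dots,w_\ell)\in\mathbb R^\ell$, and we set $w_0=0$. Post-sales inventory $I$ and the next state $w'$ satisfy

$$
w_{\ell+1}=w_\ell+f(z')q,\qquad I=w_1-d,\qquad w'=(w_2-d,\dots,w_{\ell+1}-d). \tag{1}
$$

Since a state has $\ell$ entries, "polynomial" means polynomial in $\ell$ and the binary length of the data.

### 3.2 Resilience Objective

A policy may depend on the whole observed history. Given a capacity $C\ge0$, it is *resilient* if, with probability one,

$$
0\le I_n\le C\qquad\text{for all }n\ge1. \tag{2}
$$

A state $(w,z)$ is resilient if it admits such a policy. Only the support of the Markov chain matters, so a rare shock counts as much as a common one.

A policy or state is *$\varepsilon$-resilient* if the same holds after $[0,C]$ and every sales range are widened by $\varepsilon$ on each side.

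## 4. Methodology

Let $V_z$ be the set of $w$ for which $(w,z)$ is resilient. Given $w$, $q$ and $z'$, call sales $d\in D(z')$ *safe* if (1) gives $I\in[0,C]$ and $w'\in V_{z'}$. Call an order safe if it leaves safe sales for every $z'\in\mathcal N(z)$. The sets $V_z$ are compact and convex, so safe decisions form intervals.

**Algorithm 1.** Resilience filter for two decision layers.

1. **Input** a resilient state and any two learning rules.
2. Compute the interval of safe orders, and project the long-term proposal onto it.
3. Observe the next regime.
4. Compute the interval of safe sales, and project the short-term proposal onto it.
5. Pass the outcome to both learners and return to step 2.

By induction, the filtered policy is resilient. The filter never alters a resilient policy, because such a policy makes only safe decisions. What remains is whether the intervals can be computed.

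## 5. Complexity Analysis

### 5.1 Assumptions

The following assumptions are alternatives. Each removes one feature of the model.

**Assumption 1 (Prescribed replenishment).** Every $Q(z)$ is a single point.

**Assumption 2 (Prescribed pricing).** Every $D(z)$ is a single point.

**Assumption 3 (Announced supply).** For every $z$, the fraction $f$ is constant on $\mathcal N(z)$.

**Assumption 4 (Announced demand).** For every $z$ and $1\le k\le\ell$, all regimes reachable from $z$ in exactly $k$ transitions have the same sales range.

A prescribed decision may depend on the regime, but not on inventory. Assumption 3 covers demand-only shocks, and also supply limits known when ordering. Assumption 4 covers supply-only shocks, with constant or seasonal demand.

### 5.2 One-Sided Shocks and Partial Adaptation

**Theorem 1 (Polynomial-time resilience).** *Suppose that at least one of Assumptions 1–4 holds, or that $\ell=1$. For each regime $z_0$, one can construct in polynomial time a system of linear inequalities in $(w,C)$ and auxiliary variables whose projection is exactly*

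$$
\{(w,C): (w,z_0)\text{ is resilient with capacity }C\}.
$$

*Hence resilience, the smallest sufficient capacity, and the intervals in Algorithm 1 can be computed exactly in polynomial time at any rational state.*

The reason for tractability differs across cases. Prescribed pricing leaves only the inventory position. Under prescribed replenishment or announced supply, $V_z$ is described by bounds on the differences $w_i-w_j$.

Announced demand is the most delicate case. The proof replaces the pipeline by the interval of inventory levels that pricing can still reach one lead time ahead. Although infinitely many such intervals may occur, two per regime suffice to certify resilience forever.

**Remark 1 (Order-up-to levels).** Under Assumption 3, the smallest safe shipment is

$$
\max_{0\le i\le\ell}\{S_i(z)-(w_\ell-w_i)\}
$$

for constants $S_i(z)\in[-\infty,\infty)$. The term $i=0$ is the usual order-up-to rule. The other terms apply that rule to the most recent shipments.

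### 5.3 Joint Adaptation under Joint Shocks

Call a system *elementary* if $C=2$ and every regime has

$$
Q(z)=[0,14],\qquad f(z)\in\{\tfrac12,1\},\qquad D(z)=[m(z),2m(z)],\quad m(z)\in\{0,\tfrac12,1,\dots,14\}.
$$

In such a system, a demand shock scales one fixed demand curve and a supply shock halves an order. The two shocks may be correlated through the regime.

**Theorem 2 (Undecidability).** *There is one fixed elementary system with $\ell=6$ for which no algorithm decides whether a given rational initial state is resilient. The problem is complete for the complements of recursively enumerable sets.*

The only input is the list of six outstanding shipments. By Theorem 1, imposing any one of Assumptions 1–4 turns this undecidable class of problems into a polynomial one.

A firm might hope to operate resiliently without certifying that it does. Call a policy *computable* if an algorithm returns its decisions to any requested precision, given the regime history. The algorithm may read random bits, provided that it halts with probability one. This includes policies that know the model, train on a simulator, or learn online.

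**Theorem 3 (Resilience without a computable policy).** *There is an elementary system with $\ell=6$ and a rational initial state that is resilient, but from which every computable policy violates (2) with positive probability.*

Elementary systems have one interaction per period. Inserting idle interactions, with no orders or sales, gives both theorems for any number of interactions per period and a lead time of six periods.

The results also apply to discounted profit. Let demand at price $p$ be $m(z)/(p-c)$ for $p-c\in[1/2,1]$, where the unit cost $c$ is charged at sale. Allow backlogs and overflows at penalty $\operatorname{dist}(I_n,[0,2])$. Fix a rational discount factor in $(0,1)$.

**Corollary 1 (Discounted profit).** *With these payoffs, it is undecidable whether the optimal expected discounted profit in the system of Theorem 2 reaches a certain fixed rational value. In the system of Theorem 3, an optimal policy exists, but none is computable.*

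**Remark 2 (Relation to convergence guarantees).** Cho et al. (2026) assume finite state and action sets, where resilience is decidable by enumeration. Our results do not contradict theirs. They show that, for divisible quantities, no computable choice of discretization settles exact resilience.

### 5.4 Resilience with a Tolerance

Let $U$ be the largest of $C$ and the endpoints of the order and sales ranges.

**Theorem 4 (Tolerance).**

*(a) Given $\varepsilon>0$, an algorithm either certifies that a state is not resilient or returns an $\varepsilon$-resilient policy. Its running time is polynomial in the input length and in $\{\ell(2+U/\varepsilon)\}^{\ell}$.*

*(b) When $\ell$ is part of the input, it is coNP-hard to distinguish resilient states from states that are not $\varepsilon$-resilient. This holds for elementary systems, with $1/\varepsilon$ polynomial in the input length.*

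Thus undecidability depends on exactness, but the separation in Table 1 survives a tolerance in a weaker form.

## 6. Illustration: How Joint Shocks Force Arithmetic

Take $\ell=2$, $C=2$, one unit on hand, and outstanding shipments $y_1,y_2\in[5,7]$. The firm must choose an order $q$. Two shocks are possible, and each would halve that order.

| Shock | Current sales range | Next range | Following range |
|---|---|---|---|
| Slump | $[4,8]$ | $[2.5,5]$ | $[1,2]$ |
| Surge | $[4,8]$ | $[7,14]$ | $[4,8]$ |

In a slump, the firm can at best empty its store now. It then receives $y_2+q/2$ and sells at most $7$, so it needs $y_2+q/2\le9$. In a surge, it can at best fill its store now. It then sells at least $11$, so it needs $y_2+q/2\ge9$. Resilience therefore requires

$$
q-6=-2(y_2-6).
$$

If neither shock occurs and the order is fulfilled completely, the new shipment records the previous deviation multiplied by $-2$. The threat of shocks has made the firm perform a multiplication.

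Each feature contributes. Pricing absorbs $y_1$ and so isolates one part of the pipeline. Demand uncertainty supplies the two opposing inequalities. Supply uncertainty supplies the factor two. Replenishment stores the result.

## 7. Discussion and Conclusion

In this model, joint adaptation under joint shocks differs in kind from every partial version of the problem. The partial versions reduce to linear programming, while the full version can simulate any computation.

Two implications follow for practice. First, when one of Assumptions 1–4 holds, a firm in a resilient state can add an exact guarantee to its existing learning rules. Second, advance information has computational value. Confirming the fulfillment rate before each order makes resilience tractable at every lead time.

The results have limits. The hard systems are constructed, and they do not show that typical systems are hard. Theorem 1 identifies all safe decisions but does not maximize profit among them. Decidability remains open for lead times two through five, and for demand and supply shocks driven by independent chains.

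---

# Supplementary Material

Section S1 proves Theorem 1. Section S2 builds the reduction used for the hardness results. Sections S3–S5 prove the remaining statements.

## S1. Proof of Theorem 1

Discard the regimes that cannot be reached from $z_0$.

**Step 1. Basic properties.** There are countably many finite regime histories. A randomized policy is therefore resilient only if almost every value of its seed gives a deterministic resilient policy.

A deterministic policy assigns decisions to regime histories, so it is a point in a product of compact intervals. Each constraint in (2) is linear in $w$ and finitely many decisions. Hence $V_z$ is convex and, by compactness of the product, closed. It is bounded because $w_i$ equals the inventory $i$ interactions ahead plus the intervening sales. Compactness also shows that a state is not resilient exactly when the constraints up to some finite depth are infeasible.

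For a family of sets $X=(X_z)$, define

$$
\mathrm{Pre}_z(X)=\{w:\exists q\in Q(z)\ \ \forall z'\in\mathcal N(z)\ \ \exists d_{z'}\in D(z'):\ w_1-d_{z'}\in[0,C],\ w'\in X_{z'}\}.
$$

Then $V_z=\mathrm{Pre}_z(V)$. If $X_z\subseteq\mathrm{Pre}_z(X)$ for all $z$, the firm can remain in $X$ forever, so $X_z\subseteq V_z$. Finally, if $V_{z_0}$ is nonempty, so is every $V_z$.

**Step 2. Difference constraints under Assumption 1, Assumption 3, or $\ell=1$.** A *zone* is a set defined by constraints $w_i-w_j\le\beta_{ij}$ for $0\le i,j\le\ell$, with $\beta_{ij}\in\mathbb R\cup\{\infty\}$. We claim that $\mathrm{Pre}_z(X)$ is a zone whenever all $X_{z'}$ are zones.

Under Assumption 3, replace $q$ by $v=w_{\ell+1}$. This variable is common to all successors and satisfies $v-w_\ell\in fQ(z)$. Under Assumption 1, $w_{\ell+1}$ is $w_\ell$ plus a constant depending on $z'$.

The condition $w'\in X_{z'}$ bounds differences among $d_{z'},w_2,\dots,w_{\ell+1}$. The other conditions bound $d_{z'}-w_0$ and $w_1-d_{z'}$. Fourier–Motzkin elimination of a variable preserves systems of difference constraints. Eliminating the $d_{z'}$, and then $v$, proves the claim.

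If $\ell=1$, then $\mathrm{Pre}_z(X)$ is the projection of a polyhedron onto a line, so it is again a zone.

**Step 3. The linear program for these cases.** Introduce real variables $\beta^z_{ij}$, defining zones $X_z$. For each $(z,i,j)$, introduce a witness state $w^{zij}$, an order, and sales for each successor. Require that

- these decisions show $w^{zij}\in\mathrm{Pre}_z(X)$;
- $w^{zij}_i-w^{zij}_j\ge\beta^z_{ij}$;
- the initial state satisfies $w\in X_{z_0}$.

There are polynomially many constraints, and they are jointly linear in all variables, including $w$ and $C$.

Suppose they hold. By Step 2, $\mathrm{Pre}_z(X)$ is a zone with some bounds $\gamma_{ij}$. It contains the witnesses, so $\gamma_{ij}\ge\beta^z_{ij}$. Thus $X_z\subseteq\mathrm{Pre}_z(X)$, and $w\in V_{z_0}$.

Conversely, let $w\in V_{z_0}$. Take $\beta^z_{ij}$ to be the maximum of $w_i-w_j$ over $V_z$, with a maximizer as witness. Since $V_z\subseteq X_z$ for all $z$, each witness lies in $\mathrm{Pre}_z(V)\subseteq\mathrm{Pre}_z(X)$.

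The two directions also show that $V_z$ is a zone. The lower bounds on $v$ in Step 2 then give Remark 1.

**Step 4. Assumption 2.** Let $T_i^-(z)$ and $T_i^+(z)$ be the least and greatest total sales over the $i$ interactions following $z$. Dynamic programming computes them for $i\le\ell$. The first $\ell$ inventory constraints are

$$
T_i^+(z_0)\le w_i\le C+T_i^-(z_0),\qquad 1\le i\le\ell.
$$

The later constraints hold exactly when the position $P=w_\ell$ stays in $[T_\ell^+(z),\,C+T_\ell^-(z)]$, where $z$ is the current regime. The position evolves as $P'=P+f(z')q-d(z')$, where $D(z')=\{d(z')\}$. This system is scalar, so its predecessor operator maps intervals to intervals. Step 3 applies to it with these regime-dependent bounds.

**Step 5. Assumption 4: reduction to a game on intervals.** Let $D_k(z)$ be the common sales range $k$ transitions after $z$. Let $g(z)$ be the total length of $D_1(z),\dots,D_\ell(z)$. A *window* at $z$ is a nonempty closed subinterval of $[0,C]$ with length at most $g(z)$. Sums and differences of intervals are Minkowski sums.

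In the *window game*, a firm holding window $J$ at $z$ chooses $q\in Q(z)$ and observes $z'$. It must then choose a window at $z'$ satisfying

$$
J'\subseteq J+f(z')q-D_\ell(z'). \tag{S1}
$$

A window is *winning* if the firm can continue forever.

A *plan* for $(w,z)$ consists of sales $d_k\in D_k(z)$ such that $u_k=w_k-\sum_{i\le k}d_i\in[0,C]$ for $k\le\ell$. Let $J(w,z)$ be the set of attainable $u_\ell$. It is empty or a window. We claim that

$$
w\in V_z\iff J(w,z)\text{ contains a winning window}. \tag{S2}
$$

Under a resilient policy, the sets $J(w,z)$ are nonempty. Prefixing the actual sales to a plan for $(w',z')$ gives a plan for $(w,z)$ with one extra step. Hence successive sets satisfy (S1), and they are winning.

For the converse, suppose $J\subseteq J(w,z)$, and let $J'=[\alpha,\beta]$ be a legal next window. It suffices to find current sales with $I\in[0,C]$ and $J'\subseteq J(w',z')$.

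By (S1), both $\alpha$ and $\beta$ are final levels of plans extended to $\ell+1$ steps. Let $X=(w_1-D(z'))\cap[0,C]$. Let $X_\alpha$ and $X_\beta$ be the intervals of levels $u_1\in[0,C]$ from which the remaining steps can reach $\alpha$ and $\beta$ within $[0,C]$. Both meet $X$. We show that they meet each other.

Write $D_k(z')=[a_k,b_k]$ and $\Delta_k=w_{k+1}-w_k$. Let $m_k$ be the least level $u_k$ from which $\beta$ is reachable. Let $M_k$ be the greatest level from which $\alpha$ is reachable. Both lie in $[0,C]$, with $m_{\ell+1}=\beta$, $M_{\ell+1}=\alpha$, and

$$
m_k=\max\{0,\,m_{k+1}-\Delta_k+a_k\},\qquad M_k=\min\{C,\,M_{k+1}-\Delta_k+b_k\}.
$$

If $m_k=0$ or $M_k=C$, then $m_k\le M_k$. Otherwise the difference falls by $b_k-a_k$. In either case,

$$
(m_k-M_k)^+\le\{m_{k+1}-M_{k+1}-(b_k-a_k)\}^+.
$$

Since $\beta-\alpha\le g(z')$, we obtain $m_1\le M_1$. Monotonicity of the first recursion gives $\min X_\alpha\le m_1$. Thus $m_1\in X_\alpha\cap X_\beta$.

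Three pairwise intersecting intervals have a common point $u_1$. Selling $w_1-u_1$ keeps both endpoints reachable, and hence all of $J'$. This proves (S2).

**Step 6. Two windows per regime suffice.** Suppose that windows $A_z$ and $B_z$ are given at each regime. Put $\lambda_z=\min A_z$ and $\rho_z=\max B_z$. For a window $J$ and an ordering rule, let $Y_k$ be the sum of the next $k$ new shipments, and set

$$
E_k=J+Y_k-\sum_{i=1}^kD_\ell(Z_i).
$$

Say that $J$ *passes* at $z$ if some ordering rule ensures, on every path from $z$,

$$
\min E_k\le\lambda_{Z_k},\qquad \max E_k\ge\rho_{Z_k},\qquad 1\le k\le\ell. \tag{S3}
$$

We claim that $J$ is winning at $z_0$ exactly when the $A_z,B_z$ can be chosen so that each passes at its own regime and $J$ passes at $z_0$.

Suppose $J$ is winning. As in Step 1, the winning windows at each regime form a nonempty compact set. Choose $A_z$ among them with the largest left endpoint, and $B_z$ with the smallest right endpoint. In a winning play, the window after $k$ moves is winning and lies in $E_k$. So every winning window passes.

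Conversely, suppose that the stated windows pass. Convex combinations of $A_z$ and $B_z$ are windows, and they pass by combining the ordering rules.

From any passing window, follow its rule. As long as $E_k$ lies in $(0,C)$ and is shorter than $g(Z_k)$, choose $E_k$ itself as the next window. This phase ends at some $1\le k\le\ell$, because

$$
\sum_{i=1}^kD_\ell(Z_i)=\sum_{i=\ell-k+1}^{\ell}D_i(Z_k), \tag{S4}
$$

which makes $E_\ell$ at least as long as $g(Z_\ell)$.

At that time write $E_k=[\alpha,\beta]$ and $z=Z_k$. By (S3), $\alpha\le\lambda_z$ and $\beta\ge\rho_z$. There are three cases.

- If $\alpha\le0$, then $B_z\subseteq E_k$.
- If $\beta\ge C$, then $A_z\subseteq E_k$.
- If $\beta-\alpha\ge g(z)$, then either $A_z\subseteq E_k$ or $\max A_z>\beta\ge\max B_z$. In the latter case, some convex combination has right endpoint $\beta$. Its length is at most $g(z)$, so it lies in $E_k$.

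In every case, the firm can move legally to a passing window and restart. This proves the claim.

**Step 7. The linear program under Assumption 4.** By (S4), condition (S3) depends on the history only through $k$, $Z_k$ and the scalar $Y_k$.

For each window to be tested, introduce an interval of values of $Y_k$ at every reachable pair $(k,z')$, starting with $\{0\}$ at $k=0$. For $k\ge1$, require both endpoints to satisfy (S3). For $k<\ell$, give each endpoint its own order, and require that order to lead into the next interval for every successor.

These constraints imply passing, by interpolation between the endpoint orders. Conversely, a passing rule satisfies them if we take the least and greatest $Y_k$ over histories ending at $(k,z')$.

We test two windows per regime and the initial window $J$. Two plans, one for each endpoint, express $J\subseteq J(w,z_0)$. All constraints are jointly linear, including in $w$ and $C$, and their number is polynomial. By (S2) and Step 6, their projection is the required set.

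In all cases, the computational statements follow by linear programming. For Algorithm 1, use one copy of the system for each successor regime. ∎

## S2. Programs in the Pipeline

A *program with memory $\ell$* is a finite directed graph with a start node, in which every node has a successor. Each node carries an instruction $(\kappa,i,j)$, with $\kappa\in\{1/2,1,2\}$ and $1\le i,j\le\ell$. Initial values $x_{1-\ell},\dots,x_0\in[-1/2,1/2]$ are given.

At step $t$, the firm must append a value satisfying

$$
(1-\kappa)x_{t-1}+\kappa x_{t-i}\ \le\ x_t\ \le\ (1-\kappa)x_{t-1}+\kappa x_{t-j}. \tag{S5}
$$

The environment then chooses a successor node. The firm loses if the interval is empty.

**Lemma S1.** *From a program with memory $\ell$, one can construct in polynomial time an elementary system with lead time $\ell$. The initial values determine an initial state, and the following hold.*

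*(a) If the firm can play forever with all values in $[-1/2,1/2]$, the initial state is resilient.*

*(b) Let $\varepsilon\ge0$. Under an $\varepsilon$-resilient policy, along every program path, the shipments $y_t$ define values $x_t=x_{t-1}+y_t-6$ that satisfy (S5) up to error $\kappa(\ell+2)\varepsilon$.*

*Proof.* **Step 1. Ordinary regimes.** Shipment $y_t$ is ordered at interaction $t$ and arrives at $t+\ell$. Start with one unit on hand and $y_k=6+x_k-x_{k-1}$ for $1-\ell\le k\le0$, where $x_{-\ell}=0$.

Assign each instruction two fractions with $\kappa=\phi/\theta$:

$$
(\phi,\theta)=(\tfrac12,1),\ (1,1),\ (1,\tfrac12)\qquad\text{for }\kappa=\tfrac12,\ 1,\ 2.
$$

There is an ordinary regime for each program edge $(v,v')$, meaning that $v$ was just executed and $v'$ is next. It has the fraction $\phi$ of $v$ and sales range $[4,8]$. One further ordinary regime, with fraction one, points to the start node.

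When $v$ is next, the chain moves uniformly to one of the regimes $(v,v')$ or to one of two shock branches of $v$. Both branches begin with fraction $\theta$.

For the order $q$ at interaction $t$, define

$$
x_t=x_{t-1}+\phi q-6,\qquad \tilde x_t=x_{t-1}+\theta q-6/\kappa.
$$

Then $x_t-x_{t-1}=\kappa(\tilde x_t-x_{t-1})$. So (S5) is equivalent to $x_{t-i}\le\tilde x_t\le x_{t-j}$.

**Step 2. Shock branches.** The two branches correspond to $(\sigma,r)=(+1,t-j)$ and $(\sigma,r)=(-1,t-i)$. Each is a deterministic path of $\ell+1$ regimes, during which shipments $k=t-\ell,\dots,t$ arrive. It is followed by an absorbing regime with sales range $\{0\}$. All fractions after the first are one.

Put $\bar y_k=6$ for $k<t$ and $\bar y_t=6/\kappa$. Define target levels

$$
h_r=1-\sigma,\qquad h_k=1\ \ (r<k<t),\qquad h_t=1+\sigma.
$$

For $r<k\le t$, let $e_k=\bar y_k-h_k+h_{k-1}\in\{1,\dots,14\}$.

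When shipment $k\le r$ arrives, the sales range is $[4,8]$. For $k>r$, it is $[e_k/2,e_k]$ if $\sigma=+1$, and $[e_k,2e_k]$ if $\sigma=-1$. These data depend only on the instruction and the position in the branch, so the system is finite and elementary.

Within a branch the last shipment is $\theta q$, and telescoping gives

$$
\sum_{k=r+1}^{t}(y_k-e_k)=\tilde x_t-x_r+2\sigma. \tag{S6}
$$

**Step 3. Proof of (b).** Let $d_k$ and $I_{(k)}$ be the sales and post-sales inventory when shipment $k$ arrives in the branch. For $k>r$ we have $\sigma(e_k-d_k)\ge-\varepsilon$. Since $t-r\le\ell$, equation (S6) gives

$$
2+2\varepsilon\ \ge\ \sigma(I_{(t)}-I_{(r)})\ \ge\ \sigma(\tilde x_t-x_r)+2-\ell\varepsilon.
$$

Thus $\sigma(\tilde x_t-x_r)\le(\ell+2)\varepsilon$. The order is placed before the next regime is observed, so this holds for both signs even when no branch is entered.

**Step 4. Proof of (a).** In ordinary regimes, follow the winning play by ordering $(6+x_t-x_{t-1})/\phi\in[0,14]$. Every ordinary shipment lies in $[5,7]$. Sell it on arrival, keeping inventory at one.

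After a branch begins, order nothing. Sell each shipment $k<r$ on arrival. At $k=r$, sell $y_r+\sigma\in[4,8]$, which brings inventory to $h_r$. For $k>r$, sell $e_k$.

For $r<k<t$, inventory is $1+x_k-x_r\in[0,2]$. At $k=t$, it is $1+\sigma+\tilde x_t-x_r$. This also lies in $[0,2]$, because $-1\le\sigma(\tilde x_t-x_r)\le0$. Afterward nothing arrives and nothing is sold. ∎

## S3. Proof of Theorem 2

We use the following standard theorem (Minsky, 1967). For every recursively enumerable set $\mathcal K$, there is a machine with finitely many nonnegative counters that halts from $(n,0,\dots,0)$ exactly when $n\in\mathcal K$. Its instructions increment a counter, or branch on whether a counter is zero and decrement it if it is not.

Encode counters $c_1,c_2,\dots$ as the integer $2^{c_1}3^{c_2}\cdots$. The instructions become multiplication by a prime $p$, and branching on divisibility by $p$ with division when possible.

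**Step 1. Register operations.** View the last six values of a program as registers overwritten in cyclic order. Instruction $(1,6,6)$ advances to the next register without changing anything. Instruction $(1,i,i)$ copies a register.

Reserve one register for zero, four for data, and one for scratch. To use a register $v$ as $x_{t-1}$ in (S5), move the content of the following register to scratch. Write the result in the freed place, copy it to its destination, and restore the layout. We can therefore execute

$$
u\leftarrow v,\qquad u\leftarrow(v+v')/2,\qquad u\leftarrow2v'-v,\qquad\text{choose }u\in[v,v'].
$$

With the zero register, these give halving, doubling, negation and addition. Choosing scratch in $[v,v']$ asserts that $v\le v'$.

**Step 2. Counting without tests.** Consider integer counters $X,Y$. Each can be increased by one, decreased by one, or *cleared* to zero. A clearing is *honest* if the counter is already zero. Below, the environment chooses how often each loop runs. Each routine begins with $Y=0$.

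- *Multiply by $p$.* Loop $(X\leftarrow X-1,\ Y\leftarrow Y+p)$ and clear $X$. Then loop $(Y\leftarrow Y-1,\ X\leftarrow X+1)$ and clear $Y$.
- *Divide by $p$.* Loop $(X\leftarrow X-p,\ Y\leftarrow Y+1)$. The environment picks $r\in\{0,\dots,p-1\}$. Subtract $r$ from $X$ and clear $X$.
  - If $r=0$, loop $(Y\leftarrow Y-1,\ X\leftarrow X+1)$, clear $Y$, and take the divisible branch.
  - If $r>0$, add $r$ to $X$, loop $(Y\leftarrow Y-1,\ X\leftarrow X+p)$, clear $Y$, and take the other branch.
- *Halt.* Loop $(X\leftarrow X-1)$, clear $X$, and go to the final check.

In each routine, exactly one choice of loop counts and remainder makes all clearings honest. That choice performs the machine instruction correctly on $X$. Thus, from $X=2^n$, an entirely honest path reaches the final check exactly when $n\in\mathcal K$.

**Step 3. Detecting dishonesty linearly.** Add a variable $E$, initially $X^2$. Just before $X\leftarrow X\pm1$, execute $E\leftarrow E\pm2X+1$, and treat $Y$ likewise. Leave $E$ unchanged at a clearing. Then

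$$
E=X^2+Y^2+\sum(\text{value erased by a clearing})^2. \tag{S7}
$$

At the final check, $X=Y=0$. Hence $E=0$ on an honest path and $E\ge1$ on every other path. The final check asserts $E\ge1$, after which the program idles forever.

**Step 4. Keeping values bounded.** Store $s(1,X,Y,E)$ in the four data registers, with $s>0$. Each counter operation, together with its update of $E$, is linear in these registers. By Step 1 it takes at most a constant number $c_0$ of instructions. Each instruction multiplies the largest magnitude in use by at most three.

Before each operation, halve all four registers $k$ times, where $2^k\ge3^{c_0}$. This changes only $s$. If all initial values lie in $[-1/2,1/2]$, so do all later values, on every path.

**Step 5. The reduction.** Let $\mathcal K$ be the halting set. This fixes the program and hence the system of Lemma S1. For input $n$, put $N=2^n$ and initialize the data as $(1,N,0,N^2)/(2N^2)$, with the other two registers zero.

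If $n\notin\mathcal K$, every path that reaches the check passes it. Lemma S1(a) shows that the state is resilient.

If $n\in\mathcal K$, apply Lemma S1(b) with $\varepsilon=0$. A resilient policy would have to produce the computed values along the honest path and then satisfy a false assertion. So the state is not resilient.

Finally, non-resilience is recursively enumerable, because it is witnessed by an infeasible finite linear program (Section S1, Step 1). ∎

## S4. Proofs of Theorem 3 and Corollary 1

There are disjoint recursively enumerable sets $\mathcal K_0,\mathcal K_1$ such that no decidable set contains $\mathcal K_1$ and avoids $\mathcal K_0$ (Rogers, 1967).

**Step 1. The program.** Start with $s=1/2$ and $(X,Y,E)=(1,0,1)$. Using the operations and rescaling of Section S3, proceed as follows.

1. The environment runs the routine for multiplication by two any number $n$ of times.
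2. The firm chooses a value $s\xi\in[0,s]$, stored temporarily in the register of $Y$.
3. The environment picks $\tau\in\{0,1\}$. The program adds $\xi$ to $E$ if $\tau=1$, and adds $1-\xi$ if $\tau=0$. It resets the temporary register to zero.
4. The program simulates the machine for $\mathcal K_\tau$, with final check $E\ge1$.

**Step 2. A resilient policy exists.** Choose $\xi=1$ if $n\in\mathcal K_1$, and $\xi=0$ otherwise. Identity (S7) now holds with the added term, which is nonnegative. So every dishonest path that reaches the check passes it.

An honest path reaches the check only if $n\in\mathcal K_\tau$. The added term then equals one, and the check is again passed. Lemma S1(a) gives resilience.

**Step 3. No resilient policy is computable.** Given $n$, we can compute the honest regime path leading to the firm's choice. By Lemma S1(b), all earlier values on that path are forced. The order at the choice is

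$$
q=6+s\xi-x_{t-1},
$$

where $s>0$ and $x_{t-1}$ are known rationals. The order is placed before $\tau$ is revealed. Resilience therefore forces $\xi=1$ for $n\in\mathcal K_1$ and $\xi=0$ for $n\in\mathcal K_0$.

Suppose that a deterministic resilient policy were computable. Approximate $q$ within $s/4$, and accept $n$ if the resulting estimate of $\xi$ exceeds $1/2$. This procedure always halts and separates $\mathcal K_1$ from $\mathcal K_0$, a contradiction.

For a randomized policy, search in parallel over finite strings of random bits until this computation halts on one of them. That string has positive probability, so it extends to a seed whose policy is resilient. The same separation follows. ∎

**Proof of Corollary 1.** The margin at each interaction is $m(Z_n)$, whatever the price. Expected discounted profit is therefore a fixed rational constant minus the expected discounted penalty. A policy attains that constant exactly when it is resilient.

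If a state is not resilient, its constraints are infeasible at some finite depth. By compactness, the expected penalty is then bounded away from zero over all policies. So the optimal value equals the constant exactly at resilient states. Theorems 2 and 3 give the two claims. ∎

## S5. Proof of Theorem 4

**Step 1. A finite game for part (a).** Put $\delta=\varepsilon/3$ and round the initial state down to $(\delta\mathbb Z)^\ell$. In the finite game, the firm chooses $\hat q\in Q(z)\cap(\min Q(z)+\delta\mathbb Z)$. After observing $z'$, it chooses

- a shipment in $\delta\mathbb Z$ within $2\delta$ of $f(z')\hat q$;
- sales in $\delta\mathbb Z$ within $\delta$ of $D(z')$.

The state evolves by (1) with that shipment, and inventory must stay in $[-\delta,C+\delta]$. In a winning play, every coordinate has magnitude at most $(\ell+1)(U+\delta)$. Iteratively deleting losing states solves the game within the stated time.

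**Step 2. Comparison with the true system.** Given a resilient policy, round down its orders, its cumulative sales, and its initial inventory plus cumulative shipments, each to its grid. Each increment and each inventory level changes by at most $\delta$. This gives a winning strategy. Losing the finite game therefore certifies non-resilience.

Conversely, follow the orders of a winning strategy in the true system. At each arrival, sell the game's sales plus the difference between the true and game quantities available for sale. That difference has magnitude at most $2\delta$. True inventory then equals game inventory, and sales are within $3\delta=\varepsilon$ of their range.

**Step 3. The reduction for part (b).** Take a 3-CNF formula, repeating clauses until their number is $M=2^k$. Use a program whose last three initial values are $0$, $1/2$ and $1/(2M)$, with all others zero. It runs as follows.

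1. For each variable, the environment chooses a truth value. The program appends one value for each of its two literals, copying $0$ for the true literal and $1/2$ for the false one.
2. For each clause $c$, the firm chooses $\xi_c\in[0,1/2]$. The program asserts that $\xi_c$ is at most the value of each literal in $c$.
3. The program averages the $\xi_c$ by a binary tree of midpoints and asserts that the average is at least $1/(2M)$. It then idles.

A midpoint takes one copy followed by one instruction with $\kappa=1/2$. Let $\ell$ exceed the number of instructions before idling by three, so that every value remains accessible. The construction has polynomial size.

**Step 4. The gap.** If the formula is unsatisfiable, the firm puts $\xi_c=1/2$ on one falsified clause and zero elsewhere. Lemma S1(a) gives resilience.

If it is satisfiable, consider an $\varepsilon$-resilient policy along a satisfying assignment. Put $\eta=(\ell+2)\varepsilon$. By Lemma S1(b), each copy errs by at most $\eta$, each assertion by at most $2\eta$, and each midpoint, including its copy, by at most $\eta$.

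Every clause has a true literal, so $\xi_c\le3\eta$. The computed average is then at most $(k+3)\eta$, and the last assertion gives

$$
\frac1{2M}\le(k+5)(\ell+2)\varepsilon.
$$

This is false for $\varepsilon=1/\{4M(k+5)(\ell+2)\}$. Thus unsatisfiable formulas give resilient states, and satisfiable formulas give states that are not $\varepsilon$-resilient. ∎
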